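# Sharp Rates of ε-Admissibility in Nonparametrics and High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to admissible a rate-minimax estimator can be on a Sobolev ellipsoid of unknown radius. In the Gaussian sequence model with known smoothness $\alpha$, Yano and Komaki (2017) obtained $\varepsilon$-admissibility with $\varepsilon=\exp(-cn^{1/(4\alpha+2)})$. We show that the optimal order is $\exp(-cn^{1/(2\alpha+1)})$. No estimator with the minimax rate on an ellipsoid of larger radius does better. One proper Bayes estimator attains this order for every smoothness and every radius, and it also attains Pinsker's constant. We further give sharp asymptotics for the four estimators compared by Yano and Komaki in the Gaussian and Poisson sequence models.

*MSC subject classifications:* 62C15, 62C20, 62G05.

*Keywords:* Adaptation, Bayes risk, Gaussian sequence model, Poisson model, superefficiency.

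## 1. Introduction

Let $X$ be an observation from a model $\{P_\theta:\theta\in\Theta\}$, and let $R(\theta,\delta)$ be the risk of an estimator $\delta$. The estimator is called $\varepsilon$-admissible if no competitor lowers its risk by more than $\varepsilon$ throughout $\Theta$ (Blackwell and Girshick, 1954). The infimum of such $\varepsilon$ is
$$\mathcal R(\Theta,\delta):=\sup_{\tilde\delta}\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)].$$
Yano and Komaki (2017) proposed this quantity as a way to separate estimators that share the minimax rate. It vanishes for a Bayes estimator whose prior lives on $\Theta$, so the question concerns estimators built without full knowledge of $\Theta$.

Their nonparametric example is the model $P_\theta=\otimes_{i\ge1}\mathcal N(\theta_i,1/n)$ with squared $l_2$ loss and
$$\Theta=\Theta(\alpha,B):=\{\theta:\|\theta\|_\alpha^2\le B\},\qquad \|\theta\|_\alpha^2:=\sum_{i\ge1}i^{2\alpha}\theta_i^2,\qquad \alpha,B>0.$$
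They consider a sieve prior $\mathrm S$ that depends on $\alpha$ and on a constant $a>0$, but not on $B$, and prove
$$\mathcal R(\Theta,\hat\theta_{\mathrm S})\lesssim\exp\{-(a/2)(nB)^{1/(4\alpha+2)}\}.\tag{1}$$
This leaves open whether (1) is sharp, how small $\mathcal R$ can be for other estimators, and whether $\alpha$ must be known. The present paper answers these three questions.

We first identify the optimal order. Every estimator with the minimax rate on $\Theta(\alpha,B')$ for some $B'>B$ satisfies $-\log\mathcal R(\Theta,\delta)\lesssim n^{1/(2\alpha+1)}$. Conversely, we construct a prior $\mathrm A$, free of $\alpha$ and $B$, such that
$$\mathcal R(\Theta,\hat\theta_{\mathrm A})\le Cn^{-1}\exp\{-c(nB)^{1/(2\alpha+1)}\}$$
with universal constants. The power of $n$ in the exponent is twice that in (1). Moreover, $\hat\theta_{\mathrm A}$ attains the exact asymptotic minimax constant on every $\Theta(\alpha,B)$.

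We then return to the estimators of Yano and Komaki. The correct power for $\hat\theta_{\mathrm S}$ is $1/(2\alpha+2)$, and we find the constant in the exponent. For the Bayes estimator $\hat\theta_{\mathrm G}$ under a Gaussian prior, we compute the limit of $n^{2\alpha/(2\alpha+1)}\mathcal R(\Theta,\hat\theta_{\mathrm G})$. The limit is positive for all $\alpha$ and $B$. Positivity had been proved in special cases and was otherwise supported only numerically. In the $d$-dimensional Poisson model, we replace their $O(1)$ bound for the James–Stein type estimator by an asymptotic equality of order $1/d$.

Several lines of earlier work are close to ours. Adaptive attainment of Pinsker's constant is itself classical (Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2001), and Gao and Zhou (2016) obtained adaptive rates with block priors. Our contribution is that exact minimaxity is compatible with the optimal order of $\mathcal R$ on all the ellipsoids at once. The construction uses superefficiency of the Hodges type, whose nonparametric forms were studied by Brown, Low and Zhao (1997). Cai and Low (2005) showed that $\exp(-Dn^{1/(2\alpha+1)})$ is a barrier for the risk of a rate-minimax estimator at a single function in a Hölder class. Since $\mathcal R(\Theta,\delta)\le\inf_\Theta R(\theta,\delta)$, such a barrier does not bound $\mathcal R$ from below. For approximate admissibility measured by risk ratios, see Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017).

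Section 2 collects general bounds. Sections 3 and 4 treat the Gaussian and Poisson models, and Section 5 contains closing remarks.

## 2. Preliminaries

### 2.1. Bounds for ε-admissibility

For a prior $\Pi$, let $\hat\theta_\Pi$ be the Bayes estimator, let $P_\Pi$ be the marginal law of $X$, and put
$$\rho(\Pi,\delta):=\int[R(\theta,\delta)-R(\theta,\hat\theta_\Pi)]\,\mathrm d\Pi(\theta).$$
For every estimator $\tilde\delta$ and every prior $\Pi$ on $\Theta$,
$$\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)]\le\mathcal R(\Theta,\delta)\le\rho(\Pi,\delta).\tag{2}$$
The second inequality holds because an infimum is at most an average; see Lemma 2.2 of Yano and Komaki (2017). Under squared loss, $\rho(\Pi,\delta)=\int\|\delta-\hat\theta_\Pi\|^2\,\mathrm dP_\Pi$.

Part (iii) of the next lemma is a version of the argument by which those authors proved (1).

**Lemma 2.1.** *In the Gaussian model, let $\delta$ have finite risk on $\Theta=\Theta(\alpha,B)$.*

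*(i) $\inf_{\theta\in\Theta}\mathrm E_\theta\,\mathrm{dist}(\delta,\Theta)^2\le\mathcal R(\Theta,\delta)\le\inf_{\theta\in\Theta}R(\theta,\delta)$.*

*(ii) $\mathcal R(\Theta,\delta)$ is the infimum of $\rho(\Pi,\delta)$ over finitely supported priors on $\Theta$.*

*(iii) For every prior $\Pi$ on $l_2$ with finite second moment,*
$$\Pi(\Theta)\,\mathcal R(\Theta,\delta)\le\rho(\Pi,\delta)+4\int_{\Theta^{\mathrm c}}\|\theta\|_\alpha^2\,\mathrm d\Pi(\theta).$$

*Proof.* Projecting an action onto the closed convex set $\Theta$ lowers its loss at each $\theta\in\Theta$ by at least its squared distance from $\Theta$. Together with (2) for point masses, this gives (i). It also allows us to restrict $\tilde\delta$ to the set $\mathcal D^*$ of $\Theta$-valued estimators.

The laws $P_\theta$, $\theta\in l_2$, are equivalent. The set $\mathcal D^*$ is bounded, closed and convex in $L^2(P_0;l_2)$, hence weakly compact. On it, each $R(\theta,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous. Thus $\int[R(\theta,\delta)-R(\theta,\tilde\delta)]\,\mathrm d\Pi$ is affine in the finitely supported prior $\Pi$, and is concave and upper semicontinuous in $\tilde\delta$ on a compact convex set. The minimax theorem of Fan (1953) exchanges the supremum and the infimum, which gives (ii).

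If $\tilde\delta\in\mathcal D^*$ and $\theta\notin\Theta$, then $R(\theta,\tilde\delta)\le(\|\theta\|+\sqrt B)^2\le4\|\theta\|_\alpha^2$. Splitting the integral in $\rho(\Pi,\delta)\ge\int[R(\theta,\delta)-R(\theta,\tilde\delta)]\,\mathrm d\Pi$ over $\Theta$ and $\Theta^{\mathrm c}$ gives (iii). ∎

### 2.2. Asymptotic notation

We write $f\lesssim g$ if $\limsup f/g<\infty$, $f\asymp g$ if also $g\lesssim f$, and $f\sim g$ if $f/g\to1$. From now on, $C$ and $c$ are universal positive constants, while $C_1$ and $c_1$ may depend on parameters held fixed. All four may change from line to line. We put $p:=2\alpha+1$.

## 3. Gaussian infinite sequence model over Sobolev ellipsoids

The two priors compared by Yano and Komaki are
$$\mathrm G=\bigotimes_{i\ge1}\mathcal N(0,i^{-p}),\qquad 
\mathrm S=\sum_{d\ge1}M(d)\Big[\bigotimes_{i\le d}\mathcal N\big(0,(d/i)^p/n\big)\otimes\bigotimes_{i>d}\delta_0\Big],$$
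where $M(d)=(e^a-1)e^{-ad}$ and $\delta_x$ is the point mass at $x$.

Our prior has two parts. Divide the indices into blocks $I_k=\{(k-1)^2+1,\dots,k^2\}$ of sizes $\nu_k=2k-1$, and write $x_{(k)}=(x_i)_{i\in I_k}$. Let $\epsilon_k=(k+1)^{-25}$. Independently for each $k$, set $s_k=1$ with probability $1-\epsilon_k$, and otherwise draw $s_k$ from the density $2s$ on $(0,1)$. Then draw
$$\theta_{(k)}\mid s_k\sim\mathcal N\big(0,n^{-1}(s_k^{-1}-1)\,\mathrm{Id}\big).$$
Call the resulting prior $\mathrm H$. On each block it mixes a point mass with a prior of the type introduced by Strawderman (1971).

Next, for $j\ge0$, let $d_j=4^j$. Let $\mu_j$ have its first $d_j$ coordinates equal to $2/\sqrt n$ and the others equal to zero. Define the probability measure
$$\mathrm A\propto\mathrm H+\sum_{j\ge0}e^{-4d_j/5}\,\delta_{\mu_j}.$$
This prior has a finite second moment. Its Bayes estimator is almost surely unique, and is therefore admissible on $l_2$.

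The atoms are weighted so that the posterior selects $\mu_j$ when $\mu_j$ is true, while the maximum risk is unchanged to first order. The proof uses the coefficient $4/5$ through the inequalities
$$\tfrac12\log5-\tfrac1{25}<\tfrac45<\tfrac12\log5 .$$

### 3.1. Existing results for the Gaussian sequence model

**Lemma 3.1** (Pinsker, 1980; Zhao, 2000; Lemma 4.2 in Yano and Komaki, 2017). *For all $\alpha,B>0$, as $n\to\infty$,*
$$\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta)\sim c_{\mathrm P}B^{1/p}n^{-2\alpha/p},\qquad c_{\mathrm P}:=p^{1/p}\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha/p}.$$
*The maximum risks of $\hat\theta_{\mathrm G}$ and $\hat\theta_{\mathrm S}$ on $\Theta$ are of the same order.*

### 3.2. Main results for the Gaussian sequence model

The first theorem applies to every estimator.

**Theorem 3.2.** *Let $B'>B$ and $0<3r\le\sqrt{B'}-\sqrt B$. If $R(\theta,\delta)\le r^2$ for all $\theta\in\Theta(\alpha,B')$, then*
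$$\mathcal R(\Theta(\alpha,B),\delta)\ge\frac{r^2}{2}\exp\Big\{-\frac{9\cdot4^\alpha(B+B')}{(\sqrt{B'}-\sqrt B)^2}\,nr^2\Big\}.$$
*In particular, $-\log\mathcal R(\Theta(\alpha,B),\delta_n)\lesssim n^{1/(2\alpha+1)}$ whenever $\delta_n$ has the minimax rate on $\Theta(\alpha,B')$.*

The second theorem shows that $\hat\theta_{\mathrm A}$ reaches this order without knowing $\alpha$ or $B$.

**Theorem 3.3.** *(i) For all $\alpha,B>0$, as $n\to\infty$,*
$$\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\hat\theta_{\mathrm A})\sim\inf_\delta\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\delta).$$
*(ii) There are universal constants $C,c>0$ such that, for all $\alpha,B,n>0$,*
$$\mathcal R(\Theta(\alpha,B),\hat\theta_{\mathrm A})\le Cn^{-1}\exp\{-c(nB)^{1/(2\alpha+1)}\}.$$

Together, the two theorems give $-\log\mathcal R(\Theta(\alpha,B),\hat\theta_{\mathrm A})\asymp n^{1/(2\alpha+1)}$ for all $\alpha$ and $B$.

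The next two theorems sharpen Theorems 4.4 and 4.3 of Yano and Komaki (2017), respectively. They show that neither $\hat\theta_{\mathrm S}$ nor $\hat\theta_{\mathrm G}$ has the optimal order.

**Theorem 3.4.** *For all $a,\alpha,B>0$, as $n\to\infty$,*
$$-\log\mathcal R(\Theta,\hat\theta_{\mathrm S})\sim\kappa\,(nB)^{1/(2\alpha+2)},\qquad \kappa:=\frac{p+1}{p}\,a\Big(\frac p{2a}\Big)^{1/(p+1)}.$$

**Theorem 3.5.** *For $t\ge0$ and $x>0$, let*
$$\lambda_t(x):=\Big(1-\sqrt{x^{2p}(1+x^p)^{-2}+tx^{2\alpha}}\Big)_+ .$$
*For all $\alpha,B>0$, the equation $\int_0^\infty x^{2\alpha}\lambda_t/(1-\lambda_t)\,\mathrm dx=B$ has a unique solution $t>0$. With this $t$,*
$$\lim_{n\to\infty}n^{2\alpha/(2\alpha+1)}\mathcal R(\Theta,\hat\theta_{\mathrm G})=\int_0^\infty\frac{(\lambda_0-\lambda_t)^2}{1-\lambda_t}\,\mathrm dx\in(0,\infty).$$

### 3.3. Proofs of theorems

***Proof of Theorem 3.2.*** We combine Lemma 2.1(i) with a change of measure in the manner of Brown and Low (1996). Let $g=\sqrt{B'}-\sqrt B$, and let $k\ge1$ be the largest integer with $k^{-\alpha}g\ge3r$. Then $k^{-\alpha}\le2^\alpha\cdot3r/g$.

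Given $\theta\in\Theta(\alpha,B)$, put $\theta'_i=\theta_i$ for $i<k$ and $\theta_i'=0$ for $i>k$. Choose $\theta'_k$ so that $\theta_k\theta'_k\ge0$ and $\|\theta'\|_\alpha^2=B'$. Since $|\theta'_k|\ge|\theta_k|$,
$$\|\theta-\theta'\|^2\le(\theta'_k)^2+\sum_{i>k}\theta_i^2\le(B+B')k^{-2\alpha}.$$
For every $\vartheta\in\Theta(\alpha,B)$, the triangle inequality gives
$$\|\theta'-\vartheta\|\ge k^{-\alpha}\Big\{\sum_{i\le k}i^{2\alpha}(\theta_i'-\vartheta_i)^2\Big\}^{1/2}\ge k^{-\alpha}g\ge3r.$$
Hence $\mathrm{dist}(\delta,\Theta(\alpha,B))\ge r$ on the event $E=\{\|\delta-\theta'\|\le2r\}$. The Markov and Cauchy–Schwarz inequalities give
$$9/16\le P_{\theta'}(E)^2\le P_\theta(E)\,e^{n\|\theta-\theta'\|^2}.$$
The resulting lower bound on $r^2P_\theta(E)$ is uniform in $\theta$, and Lemma 2.1(i) proves the theorem. ∎

In the remainder of this section we multiply $X$ and $\theta$ by $\sqrt n$. The noise variance becomes $1$, and $\Theta$ becomes $\{\|\theta\|_\alpha^2\le L\}$ with $L:=nB$. Both $R$ and $\mathcal R$ are multiplied by $n$. The priors $\mathrm A$ and $\mathrm S$ then no longer depend on $n$.

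***Proof of Theorem 3.3.*** Fix $\theta\in l_2$, and take expectations under $P_\theta$. Put $\xi=X-\theta$, $u_k=\|\theta_{(k)}\|^2/\nu_k$, and
$$R^*=\sum_k\frac{\nu_ku_k}{1+u_k},\qquad F=\frac12\sum_k\nu_k\log(1+u_k),\qquad W=\log\frac{\mathrm dP_\theta}{\mathrm dP_{\mathrm H}}(X),$$
$$\Delta=1+\sum_k\min\big\{\|\theta_{(k)}\|^2,\ \log(k+1+\|\theta_{(k)}\|^2)\big\}.$$
Let $\pi_{\mathrm H}$ and $\pi_j$ be the posterior weights of the components of $\mathrm A$. By convexity,
$$\|\hat\theta_{\mathrm A}-\theta\|^2\le\pi_{\mathrm H}\|\hat\theta_{\mathrm H}-\theta\|^2+\sum_j\pi_jD_j,\qquad D_j:=\|\mu_j-\theta\|^2.\tag{3}$$
We deduce the theorem from three claims, which are proved afterwards.

**Claim C1.** For $\eta\in(0,1)$, $\mathrm E\big((1-\eta)\|\hat\theta_{\mathrm H}-\theta\|^2-R^*\big)_+\le2\sqrt{R^*}+C\Delta/\eta$.

**Claim C2.** $\mathrm E(W-F)_+\le\sqrt{R^*}+C\Delta$.

**Claim C3.** If $\theta=\mu_j$, then $\mathrm E\|\hat\theta_{\mathrm H}-\mu_j\|^4\le Cd_j^2$ and $\mathrm E\pi_{\mathrm H}\le Ce^{-cd_j}$.

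*Step 1: an oracle inequality.* Let $h(t)=2\log(1+t^2)-t^2/(1+t^2)$ for $t\ge0$. Its derivative with respect to $t^2$ lies in $(0,1]$, so $h$ is increasing and $h(t)\le t^2$. For $t\ge2$ we have $h'(t)\le4t/(1+t^2)\le8/5$. Therefore, for all $t\ge0$,
$$h(t)-(t-2)^2\le h(2)+\tfrac{16}{25}=2\log5-\tfrac4{25}<3.12 .$$
We also have
$$D_j\ge\sum_{k\le2^j}\nu_k(\sqrt{u_k}-2)^2+\sum_{k>2^j}\nu_ku_k .$$
It follows that
$$4F-R^*=\sum_k\nu_kh(\sqrt{u_k})\le D_j+3.12\,d_j.\tag{4}$$

Write $\langle\mu_j-\theta,\xi\rangle=\sqrt{D_j}\,\zeta_j$, where $\zeta_j$ is standard normal. Since $\pi_j\le e^{-4d_j/5}\,\mathrm dP_{\mu_j}/\mathrm dP_{\mathrm H}$,
$$\log\pi_j\le-\tfrac45d_j+W+\sqrt{D_j}\,\zeta_j-\tfrac12D_j .$$
Multiplying by $4$ and using (4), we get
$$4\log\pi_j\le R^*-D_j-0.08\,d_j+4(W-F)+4\sqrt{D_j}\,\zeta_j .$$
Moreover,
$$4\sqrt{D_j}\,\zeta_j\le\eta D_j+\frac{4\zeta_j^2}{\eta}\le\eta D_j+0.04\,d_j+\frac{100\zeta_j^4}{\eta^2d_j}.$$
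Hence
$$(1-\eta)D_j-R^*\le4\log\frac{e^{-d_j/100}}{\pi_j}+4(W-F)_++\frac{100\zeta_j^4}{\eta^2d_j}.$$
As in the analysis of exponential weights (Leung and Barron, 2006), multiply by $\pi_j$, sum over $j$, and use $\pi\log(q/\pi)\le q$. The series $\sum e^{-d_j/100}$ and $\sum d_j^{-1}$ converge. By (3) and Claims C1 and C2,
$$(1-\eta)R(\theta,\hat\theta_{\mathrm A})\le R^*+6\sqrt{R^*}+C\eta^{-2}\Delta .\tag{5}$$

*Step 2: proof of (i).* Let $K=\lceil L^{3/(4p)}\rceil$. Uniformly on $\Theta$,
$$\Delta\le1+K\log(K+1+L)+LK^{-4\alpha}=o(L^{1/p}).$$
The $k$th term of $R^*$ is the minimum over $w$ of $(1-w)^2\|\theta_{(k)}\|^2+w^2\nu_k$. Take $w=(1-((k-1)^2/T)^\alpha)_+$. As $T\to\infty$, a Riemann sum gives
$$\sup_\Theta R^*\le LT^{-2\alpha}+(1+o(1))\,\beta T,\qquad\beta:=\int_0^1(1-x^\alpha)^2\,\mathrm dx=\frac{2\alpha^2}{(\alpha+1)p}.$$
At $T=(2\alpha L/\beta)^{1/p}$, the right side is $(1+o(1))c_{\mathrm P}L^{1/p}$. Let $L\to\infty$ and then $\eta\to0$ in (5). Lemma 3.1 now gives (i).

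*Step 3: proof of (ii).* Let $\theta=\mu_j$ and $i\ne j$. Then $\|\mu_i-\mu_j\|^2=4|d_i-d_j|$, and
$$\mathrm E\pi_i\le\mathrm E(\pi_i/\pi_j)^{1/2}=e^{2(d_j-d_i)/5}\,e^{-\|\mu_i-\mu_j\|^2/8}\le e^{-|d_i-d_j|/10}.$$
Note that $|d_i-d_j|\ge\frac34\max(d_i,d_j)$. Thus (3), Claim C3 and the Cauchy–Schwarz inequality give $R(\mu_j,\hat\theta_{\mathrm A})\le Ce^{-cd_j}$.

If $L\ge4$, take the largest $j$ with $4d_j^p\le L$. Then $\mu_j\in\Theta$ and $d_j\ge L^{1/p}/16$. If $L<4$, use $R(0,\hat\theta_{\mathrm A})\le C$, which follows from (5). In both cases Lemma 2.1(i) gives $\mathcal R(\Theta,\hat\theta_{\mathrm A})\le C\exp(-cL^{1/p})$, which is (ii).

*Step 4: estimates on one block.* We now prepare the proofs of the claims. Fix $k$, and write $\nu=\nu_k$, $u=u_k$ and $r=\|X_{(k)}\|$. Given $s_k=s$, the density of $X_{(k)}$ relative to the standard normal law is
$$\ell_s=s^{\nu/2}e^{(1-s)r^2/2}.$$
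Put $m_k=1-\epsilon_k+\epsilon_k\int_0^1\ell_s\,2s\,\mathrm ds$. Then $\mathrm dP_{\mathrm H}/\mathrm dP_0=\prod_km_k$, and $\hat\theta_{\mathrm H,(k)}=(1-\bar s)X_{(k)}$, where $\bar s$ is the posterior mean of $s_k$ under $\mathrm H$.

The maximizer of $\ell_s$ on $(0,1]$ is $\hat s=\min(1,\nu/r^2)$. For $s\le\hat s$ we have $\ell_s\ge(s/\hat s)^{\nu/2}\ell_{\hat s}$. Integration gives
$$e^{-T_k}\ell_{\hat s}\le m_k\le\ell_{\hat s},\qquad T_k:=\log\frac{\nu+4}{4\epsilon_k\hat s^2}\ge0.\tag{6}$$
By Jensen's inequality, $\mathrm E\log(1/\hat s)\le\log(2+u)$. Hence $\mathrm ET_k\le C\log(k+1+\|\theta_{(k)}\|^2)$.

For $s\in(0,1]$, put $z=s/\hat s\le1/\hat s$. Then
$$\log\frac{\ell_{\hat s}}{\ell_s}\ge\frac\nu2(z-1-\log z)\ge\frac{\nu(z-1)^2}{4\max(z,1)}\ge\frac{\nu}{4\hat s}(s-\hat s)^2\ge\frac{r^2}4(s-\hat s)^2 .$$
The first inequality is an equality if $r^2\ge\nu$, and it follows from $\hat s=1$ otherwise. The posterior mean of $\log(\ell_s/m_k)$ is a Kullback–Leibler divergence, so it is nonnegative. By (6), the posterior mean of $\log(\ell_{\hat s}/\ell_s)$ is therefore at most $T_k$. Consequently,
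$$r^2(\bar s-\hat s)^2\le4T_k.\tag{7}$$

Let $r_*^2=\mathrm Er^2=\nu(1+u)$ and $s^*_k=\nu/r_*^2$. We have
$$r|\hat s-s_k^*|\le2|r-r_*|,\qquad\mathrm E(r-r_*)^2\le\mathrm{Var}(r^2)/r_*^2\le4.\tag{8}$$
Indeed, for $r\ge\sqrt\nu$ we have $r|\hat s-s^*_k|=|r-r_*|\{\nu/r_*^2+\nu/(rr_*)\}$. For $r<\sqrt\nu$, compare both sides with their values at $r=\sqrt\nu$.

Finally, let $\mathcal K$ be the finite set $\{k:\|\theta_{(k)}\|^2>\log(k+1)\}$. For $k\in\mathcal K$ we have $\log(k+1+\|\theta_{(k)}\|^2)\le2\|\theta_{(k)}\|^2$. Therefore
$$\sum_{k\in\mathcal K}(1+\mathrm ET_k)+\sum_{k\notin\mathcal K}\|\theta_{(k)}\|^2\le C\Delta.\tag{9}$$
For $k\notin\mathcal K$, let $q$ be the posterior probability that $s_k<1$. Since $m_k\ge1/2$, we have $\mathrm E_0q\le2\epsilon_k$. By the Cauchy–Schwarz inequality,
$$\mathrm Eq\le\big(e^{\|\theta_{(k)}\|^2}\mathrm E_0q^2\big)^{1/2}\le\sqrt2\,(k+1)^{-12}.$$
Also $\|\hat\theta_{\mathrm H,(k)}\|\le qr$ and $\mathrm Er^8\le Ck^4$. Thus
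$$\big(\mathrm E\|\hat\theta_{\mathrm H,(k)}\|^4\big)^{1/2}\le(\mathrm Eq\;\mathrm Er^8)^{1/4}\le Ck^{-2}\qquad(k\notin\mathcal K).\tag{10}$$

*Step 5: proof of Claim C1.* Define the linear oracle $\theta^*$ by $\theta^*_{(k)}=(1-s_k^*)X_{(k)}$. Direct calculation gives
$$\mathrm E\|\theta^*-\theta\|^2=R^*,\qquad\mathrm{Var}\|\theta^*-\theta\|^2\le4R^*,\qquad\mathrm E\|\theta^*_{(k)}\|^2\le\|\theta_{(k)}\|^2 .$$
Use (7) and (8) for $k\in\mathcal K$, and (10) for $k\notin\mathcal K$. With (9), this gives $\mathrm E\|\hat\theta_{\mathrm H}-\theta^*\|^2\le C\Delta$. The claim follows from
$$(1-\eta)\|\hat\theta_{\mathrm H}-\theta\|^2\le\|\theta^*-\theta\|^2+\eta^{-1}\|\hat\theta_{\mathrm H}-\theta^*\|^2 .$$

*Step 6: proof of Claim C2.* We have $W=\sum_kW_k$, where
$$W_k=\tfrac12(\|X_{(k)}\|^2-\|\xi_{(k)}\|^2)-\log m_k .$$
For $k\in\mathcal K$, (6) gives $m_k\ge e^{-T_k}\ell_{s_k^*}$, so
$$W_k\le\tfrac12\nu_k\log(1+u_k)+Y_k+T_k,\qquad Y_k:=\tfrac12(s_k^*\|X_{(k)}\|^2-\|\xi_{(k)}\|^2).$$
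The $Y_k$ are independent and centered, with
$$\mathrm{Var}\,Y_k=(s_k^*)^2\nu_ku_k+\tfrac12\nu_k(1-s_k^*)^2\le\frac{\nu_ku_k}{1+u_k}.$$
For $k\notin\mathcal K$, the bound $m_k\ge1-\epsilon_k$ gives
$$W_k\le\tfrac12\|\theta_{(k)}\|^2+\langle\theta_{(k)},\xi_{(k)}\rangle+2\epsilon_k .$$
The sum of these inner products is centered normal with variance at most $\Delta$. Summing over $k$ and using (9) proves the claim.

*Step 7: proof of Claim C3.* Let $\theta=\mu_j$ and $d=d_j$. The fourth moment bound follows from Minkowski's inequality, using $\|\hat\theta_{\mathrm H,(k)}\|\le\|X_{(k)}\|$ for $k\le2^j$ and (10) for $k>2^j$.

Put $g_k(r)=\max_{0<s\le1}(\nu_k\log s-sr^2)/2$ and $V=\sum_{k\le2^j}g_k(\|X_{(k)}\|)$. By (6),
$$\log\pi_{\mathrm H}\le\tfrac45d-W\le\tfrac45d+V+\tfrac12\sum_{i\le d}\xi_i^2+\log\prod_{k>2^j}m_k .$$
We have $|g_k'(r)|=\min(r,\nu_k/r)\le\sqrt{\nu_k}$, so $V$ is a $\sqrt d$-Lipschitz function of $X$. For $k\le2^j$ we have $r_*^2=5\nu_k$. Hence (8) gives
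$$\mathrm EV\le-\tfrac d2(1+\log5)+2\sum_{k\le2^j}\sqrt{\nu_k}\le-\tfrac d2(1+\log5)+2d^{3/4}.$$
Let $\tau=(\frac12\log5-\frac45)/4>0$, and consider the three inequalities
$$V\le\mathrm EV+\tau d,\qquad\tfrac12\sum_{i\le d}\xi_i^2\le\tfrac d2+\tau d,\qquad\prod_{k>2^j}m_k\le e^{\tau d}.$$
Each fails with probability at most $e^{-cd}$. This follows from Gaussian concentration, the chi-square tail bound, and Markov's inequality, respectively; the product has mean at most one. When all three hold, $\log\pi_{\mathrm H}\le-\tau d+2d^{3/4}$. Thus $\mathrm E\pi_{\mathrm H}\le Ce^{-cd}$. ∎

***Proof of Theorem 3.4.*** The constant $\kappa$ arises from the identity
$$\min_{x>0}\{ax+y/(2x^p)\}=\kappa y^{1/(p+1)},$$
in which the minimizer is $x=(py/(2a))^{1/(p+1)}$. Fix $\eta\in(0,1)$.

*Upper bound.* Given $d$, the variable $\|\theta\|_\alpha^2$ has the law of $d^p\sum_{i\le d}\zeta_i^2/i$, with independent standard normal $\zeta_i$. We have
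$$\mathrm E\exp\Big\{\frac{1-\eta}2\sum_{i\le d}\frac{\zeta_i^2}i\Big\}=\prod_{i\le d}\Big(1-\frac{1-\eta}i\Big)^{-1/2}\le\sqrt{d/\eta}.$$
Hence, for every $y>0$,
$$\mathrm S(\|\theta\|_\alpha^2>y)\le C_1\sum_d\sqrt d\,e^{-\eta ad}\,e^{-(1-\eta)\{ad+y/(2d^p)\}}\le C_1e^{-(1-\eta)\kappa y^{1/(p+1)}}.$$
Integrate this tail bound and apply Lemma 2.1(iii) with $\Pi=\mathrm S$. This gives
$$\log\mathcal R(\Theta,\hat\theta_{\mathrm S})\le-(1-\eta+o(1))\kappa L^{1/(p+1)}.$$

*Lower bound.* By Lemma 2.1(ii), it suffices to bound $\rho:=\rho(\Pi,\hat\theta_{\mathrm S})$ from below, uniformly over finitely supported priors $\Pi$ on $\Theta$. We express $\rho$ through a Dirichlet form, following Brown (1971). We then compare neighboring mixture components, in the spirit of decomposition bounds for Markov chains (Madras and Randall, 2002).

Let $L\ge1$ and $D=\lceil(pL/(2a))^{1/(p+1)}\rceil$. Let $Q_d$ be the law of $X$ given $d$ under $\mathrm S$. Its coordinates are independent centered normals, with variances $1+(d/i)^p$ for $i\le d$ and $1$ for $i>d$.

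Put $f=(\mathrm dP_\Pi/\mathrm dP_{\mathrm S})^{1/2}$. Each $\mathrm dQ_d/\mathrm dP_0$ is a constant times $\exp(\sum_{i\le d}b_{d,i}x_i^2/2)$ with $b_{d,i}\in(0,1)$. Thus, for almost every $(x_i)_{i>D}$, the series $\sum_dM(d)\,\mathrm dQ_d/\mathrm dP_0$ and its first derivatives converge locally uniformly in $x_1,\dots,x_D$. So $f$ is continuously differentiable in these variables. The logarithmic gradient of a marginal density relative to $P_0$ is the posterior mean, whence
$$2\partial_if=(\hat\theta_{\Pi,i}-\hat\theta_{\mathrm S,i})f\qquad(i\le D).$$

Let $h_1=(1+\eta)\sqrt L$ and $h_2=(1+2\eta)\sqrt L$. Define
$$w_d=\int f^2\,\mathrm dQ_d,\qquad \mathcal E_d=\int\sum_{i\le D}(\partial_if)^2\,\mathrm dQ_d,\qquad t_d=\int_{|x_1|>h_1}f^2\,\mathrm dQ_d .$$
Since $|\theta_1|\le\sqrt L$ on $\Theta$,
$$\sum_dM(d)w_d=1,\qquad\sum_dM(d)\mathcal E_d\le\frac\rho4,\qquad\sum_dM(d)t_d\le2e^{-\eta^2L/2}.\tag{11}$$

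First let $d\ge D$, and let $\phi$ be the density of $\mathcal N(0,1+d^p)$. For $g\in C^1(\mathbb R)$ and $|x|\le h_1\le y\le h_2$,
$$g(x)^2\le2g(y)^2+4h_2\int_{-h_2}^{h_2}g'^2 .$$
Average over $y$ and integrate over $x$ to obtain
$$\int_{-h_1}^{h_1}g^2\phi\le\frac{\phi(0)}{\phi(h_2)}\Big\{\frac{4h_1}{h_2-h_1}\int_{h_1}^{h_2}g^2\phi+8h_1h_2\int g'^2\phi\Big\}.$$
Here $\phi(0)/\phi(h_2)\le\Gamma:=\exp\{h_2^2/(2D^p)\}$. Apply this inequality to $f$ as a function of $x_1$, and integrate over the other coordinates. This gives $w_d\le C_1\Gamma(t_d+L\mathcal E_d)$. By (11),
$$U:=\sum_{d\ge D}M(d)w_d\le C_1\Gamma\,(e^{-\eta^2L/2}+L\rho).\tag{12}$$

Next let $d<D$. The variances are nondecreasing in $d$, so $\mathrm dQ_d/\mathrm dQ_{d+1}$ is largest at the origin. Therefore
$$\mathrm dQ_d/\mathrm dQ_{d+1}\le\sqrt2\,(1+1/d)^{pd/2}\le K:=\sqrt2\,e^{p/2}.$$
Let $\bar f$ be the conditional mean of $f$ given $(x_i)_{i>D}$ under $Q_{d+1}$. These coordinates have the same law under $Q_d$ and $Q_{d+1}$, so $\int\bar f^2\,\mathrm dQ_d\le w_{d+1}$. All variances under $Q_{d+1}$ are at most $2D^p$. The Gaussian Poincaré inequality in $x_1,\dots,x_D$ thus gives
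$$\int(f-\bar f)^2\,\mathrm dQ_d\le2KD^p\mathcal E_{d+1}.$$
It follows that $\sqrt{w_d}\le\sqrt{w_{d+1}}+\sqrt{2KD^p\mathcal E_{d+1}}$. Iterating up to $D$, and using that $M$ is decreasing, we find
$$w_d\le2w_D+4KD^{p+1}\sum_{k\le D}\mathcal E_k\le\frac{2U+KD^{p+1}\rho}{M(D)}.\tag{13}$$

Insert (12) and (13) into the first identity in (11). Since $D^{p+1}\le C_1L$,
$$1\le C_1e^{aD}\Gamma\,(e^{-\eta^2L/2}+L\rho)\le C_1e^{(1+2\eta)^2\kappa L^{1/(p+1)}}(e^{-\eta^2L/2}+L\rho).$$
The term containing $e^{-\eta^2L/2}$ tends to zero. Hence, uniformly in $\Pi$,
$$\log\rho\ge-\{(1+2\eta)^2+o(1)\}\kappa L^{1/(p+1)}.$$
Letting $\eta\to0$ in both bounds proves the theorem. The factor $n$ from rescaling is negligible on this logarithmic scale. ∎

***Proof of Theorem 3.5.*** We apply the saddle point method of Pinsker (1980) to the risk difference. Let
$$v_t=\frac{\lambda_t}{1-\lambda_t},\qquad b(t)=\int_0^\infty x^{2\alpha}v_t\,\mathrm dx .$$
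For $t>0$, the function $x^{2\alpha}v_t$ is continuous, is at most $x^\alpha/\sqrt t$, and vanishes for $x^{2\alpha}\ge1/t$. So $b$ is finite, continuous and strictly decreasing on $(0,\infty)$, with $b(\infty)=0$. By monotone convergence, $b(0+)=\int_0^\infty x^{-1}\,\mathrm dx=\infty$. Thus $b(t)=B$ has a unique solution.

We have $(1-\lambda_t)^2-(1-\lambda_0)^2\le tx^{2\alpha}$, with equality where $\lambda_t>0$. For every $t>0$, it follows that
$$\lambda_0^2-\lambda_t^2-tx^{2\alpha}v_t=(1+v_t)(\lambda_0-\lambda_t)^2.\tag{14}$$
Let $\gamma(t)$ be the integral of either side. It is finite, continuous and positive, and it is the integral in the statement.

Now let $t$ solve $b(t)=B$, and put $N=n^{1/p}$. Then $L=BN^p$ and $\hat\theta_{\mathrm G,i}=\lambda_0(i/N)X_i$. Use (2) with $\tilde\delta_i=\lambda_t(i/N)X_i$. Since $\lambda_0$ and $\lambda_t$ are nonincreasing and at most one,
$$\mathcal R(\Theta,\hat\theta_{\mathrm G})\ge\sum_i\{\lambda_0(i/N)^2-\lambda_t(i/N)^2\}-tBN\ge\gamma(t)N-1 .$$

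For the converse, take $t'>t$ and $\Pi=\otimes_i\mathcal N(0,v_{t'}(i/N))$. By (14) and convergence of Riemann sums,
$$\rho(\Pi,\hat\theta_{\mathrm G})=\sum_i\big[(1+v_{t'})(\lambda_0-\lambda_{t'})^2\big](i/N)=\{\gamma(t')+o(1)\}N .$$
Under $\Pi$, the variable $N^{-2\alpha}\|\theta\|_\alpha^2$ is a sum of $O(N)$ independent $\chi_1^2$ variables with bounded weights. Its mean is $\{b(t')+o(1)\}N$, and $b(t')<B$. Bernstein's inequality gives $\Pi(\Theta^{\mathrm c})\le e^{-c_1N}$ for large $N$. By the Cauchy–Schwarz inequality, $\int_{\Theta^{\mathrm c}}\|\theta\|_\alpha^2\,\mathrm d\Pi\to0$. Lemma 2.1(iii) then yields $\limsup\mathcal R(\Theta,\hat\theta_{\mathrm G})/N\le\gamma(t')$. Let $t'\downarrow t$, and divide by $n$ to return to the original scale. ∎

## 4. Poisson sequence model with an $\mathcal L^1$ constraint

Let $X_i\sim\mathrm{Po}(\theta_i)$ independently for $i\le d$, and let $\Theta=\{\theta\in[0,\infty)^d:\sum_i\theta_i\le d\}$. The loss is the Kullback–Leibler divergence $\sum_i\mathrm{KL}(\theta_i,\delta_i)$, where $\mathrm{KL}(s,t)=s\log(s/t)-s+t$.

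Put $Z=\sum_iX_i$ and $\hat w_i=(X_i+1/2)/(Z+d/2)$. The estimator based on Jeffreys' prior and the James–Stein type estimator are
$$\hat\theta_{\mathrm J}=(Z+d/2)\,\hat w,\qquad\hat\theta_{\mathrm{JS}}=(Z+1)\,\hat w .$$

### 4.1. Main result for the Poisson sequence model

Theorem 3.2 of Yano and Komaki (2017) gives $\mathcal R(\Theta,\hat\theta_{\mathrm{JS}})\lesssim1$ and $d\lesssim\mathcal R(\Theta,\hat\theta_{\mathrm J})$. We determine both leading terms. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

**Theorem 4.1.** *For every $d$,*
$$0\le\mathcal R(\Theta,\hat\theta_{\mathrm J})-\big(\tfrac12-\log\tfrac32\big)d\le2,\qquad\mathcal R(\Theta,\hat\theta_{\mathrm{JS}})\le\frac{j_0^2}{2d}.$$
*Moreover, $\mathcal R(\Theta,\hat\theta_{\mathrm{JS}})\sim j_0^2/(2d)$ as $d\to\infty$.*

The proof reduces the problem to one dimension. For $\hat\theta_{\mathrm{JS}}$ it then uses the eigenfunction method of second-order minimax theory (Levit, 1980; Bickel, 1981; Johnstone and MacGibbon, 1992).

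### 4.2. Proof of the theorem

Write $\mu=\sum_i\theta_i$, and consider an estimator $b(Z)\hat w$. In (2), take the competitor $b(Z)e^{g(Z)}\hat w$. Take also the prior $\theta=\mu w$, where $w\sim\mathrm{Dir}(1/2,\dots,1/2)$ is independent of $\mu\sim\pi$, and $\pi$ is supported on $[0,d]$. Its Bayes estimator is $\bar\mu\hat w$, with $\bar\mu=\mathrm E_\pi[\mu\mid Z]$. Thus
$$\inf_{0\le\mu\le d}\mathrm E_\mu\big[\mu g(Z)-b(Z)(e^{g(Z)}-1)\big]\le\mathcal R(\Theta,b\hat w)\le\mathrm E_\pi\mathrm{KL}(\bar\mu,b(Z)).\tag{15}$$

First consider $\hat\theta_{\mathrm J}$. With $g=\log(2/3)$, the left side of (15) is $(\frac12-\log\frac32)d$. With $\pi=\delta_d$, the right side is $d/2-d\,\mathrm E\log Y$, where $Y=Z/d+1/2$. This variable has mean $3/2$ and variance $1/d$. The second derivative of $-\log$ is at most $4$ on $[1/2,\infty)$, so $-\mathrm E\log Y\le-\log\frac32+2/d$. This proves the first assertion.

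Next consider $\hat\theta_{\mathrm{JS}}$. The entire function $\psi_\omega(y)=J_0(\omega\sqrt y)$ satisfies $(y\psi_\omega')'=-\omega^2\psi_\omega/4$. Let $\psi=\psi_{j_0}$, and take the density $\pi(\mu)\propto\psi(\mu/d)^2$ on $[0,d]$. It is decreasing and vanishes at $d$. Integration by parts gives
$$\bar\mu-(Z+1)=\mathrm E_\pi[\mu\pi'(\mu)/\pi(\mu)\mid Z]\le0 .$$
For $s\le t$ we have $\mathrm{KL}(s,t)\le(s-t)^2/(2s)$. By the conditional Cauchy–Schwarz inequality, the right side of (15) is at most
$$\frac12\mathrm E_\pi\big[\mu(\pi'/\pi)^2\big]=\frac2d\cdot\frac{\int_0^1y\psi'^2\,\mathrm dy}{\int_0^1\psi^2\,\mathrm dy}=\frac{j_0^2}{2d}.$$

Finally, fix $0<\omega<j_0$, so that $\psi_\omega>0$ on $[0,1]$. Let $\varphi$ be a smooth compactly supported function on $\mathbb R$ that equals $2\psi_\omega'/\psi_\omega$ on $[0,1]$. The function $T(y)=-(y\varphi)'-y\varphi^2/2$ is Lipschitz and equals $\omega^2/2$ on $[0,1]$.

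Take $g(z)=d^{-1}\varphi((z+1)/d)$, and use $\mathrm E_\mu[\mu g(Z)]=\mathrm E_\mu[Zg(Z-1)]$. Taylor's formula shows that the expectation on the left of (15) is
$$d^{-1}\mathrm E_\mu T(Z/d)+O(d^{-2})=\frac{\omega^2}{2d}+O(d^{-3/2}).$$
The remainders are uniform in $\mu\le d$, because $\varphi$ has compact support and $\mathrm E_\mu|Z-\mu|\le\sqrt d$. Let $d\to\infty$ and then $\omega\uparrow j_0$. ∎

## 5. Discussion and conclusions

When the radius is unknown, the best possible order of $-\log\mathcal R$ among rate-minimax estimators is $n^{1/(2\alpha+1)}$. This order remains attainable when the smoothness is also unknown and Pinsker's constant is required. The criterion ranks $\hat\theta_{\mathrm A}$ above $\hat\theta_{\mathrm S}$, and $\hat\theta_{\mathrm S}$ above $\hat\theta_{\mathrm G}$, for all $\alpha$ and $B$ as $n\to\infty$.

Theorems 3.2 and 3.3 match in the order of the exponent but not in its constant, and the constants in our construction are not tuned for practical use. The best constant compatible with exact minimaxity remains open. The construction also shows that superefficiency at a sparse set of points suffices to make $\mathcal R$ small. The criterion should therefore be read together with a uniform risk guarantee such as (5).
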